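# A Gap-Independent Total Error Bound for Domain-Specific Adaptation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Kang, Yue and Xu bounded the $L^2$ error of a trained Domain-Specific Adaptation Network (DSAN) for elliptic interface problems by its approximation, optimization and sampling errors. Their constant depends on the interfaces in an unspecified way, and their sampling contribution decays no faster than $N^{-1/4}$ in the number $N$ of collocation points. For the same network, loss and assumptions, we prove a bound that is explicit in the number $K$ of interfaces and independent of the gaps between them. For interfaces of a fixed curvature scale and coefficient contrast $\Lambda$, the constant multiplying the approximation and optimization errors is $O(K^{3/2-c/\sqrt\Lambda})$. A two-phase example shows that it can be as large as $K^{3/2-C/\sqrt\Lambda}$. In dimension $d$, the sampling contribution is of order $N^{-d/(2d-2)}$ up to logarithms. This is smaller than the known fast rate $N^{-1/2}$, even for one interface, and the exponent is optimal under these assumptions.

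## 1. Introduction

Layered coatings, fiber composites and suspensions lead to elliptic equations whose coefficients jump across many surfaces. These surfaces often come very close to one another. An error estimate for such problems should therefore remain valid as the gaps close, and it should say what happens as interfaces are added.

Classical schemes, such as the immersed interface method [17], build the geometry into a discretization. Physics-informed neural networks [26] instead minimize residuals at sampled points, and can be applied with one network per subdomain [13]. To reduce the size of such models, Luo, Kang, Yue and Xu [21] introduced DSAN, in which the subdomains share a backbone and differ only through small adapters. Their main theorem [21, Theorem 3.8] states that, with probability at least $1-\delta$,

$$
\|u_{\hat\theta}-u\|_{L^2(\Omega)}\le C\big[C_{\rm app}\varepsilon_{\rm app}^2+\varepsilon_{\rm opt}+2\Delta_N(\delta)\big]^{1/2}.\tag{1.1}
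$$

Here $\varepsilon_{\rm app}$ is the best piecewise $H^2$ approximation error and $\varepsilon_{\rm opt}$ is the optimization error. The sampling term $\Delta_N$ is at least of order $N^{-1/2}$ when each subdomain and surface carries $N$ points. The dependence of $C$ and $C_{\rm app}$ on the number and spacing of the interfaces is not determined.

Other analyses of this type of loss also fix the geometry. Wu, Zhu, Tang and Lu [27] proved convergence for interface problems. Zeinhofer, Masri and Mardal [28] obtained $H^{1/2}$ estimates from $L^2$ boundary residuals for problems without interfaces. Lu et al. [20] proved fast, order $1/N$, generalization bounds for the loss. Hu and Wu [10] established such a bound for randomized networks and one interface. Their sampling contribution to the $L^2$ error is $(P/N)^{1/2}$ up to logarithms, where $P$ is the number of trained parameters. It is the best bound of the form (1.1) for interface problems that we know. Different losses offer other guarantees, such as optimal recovery rates under smoothness assumptions [2] or robustness in the coefficients for conforming trial functions [6].

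Estimates that survive the closing of gaps come from the regularity theory of composites, developed by Li and Vogelius [19], Li and Nirenberg [18], Dong and Xu [5] and Kim [16]. Their constants are allowed to depend on the number of subdomains. For flat laminates this dependence is absent [4].

We improve (1.1) in two directions.

1. **The constant.** Our bound (Theorem 3.5) does not depend on the gaps and is explicit in $K$. The constant multiplying the approximation and optimization errors has exact order $K^{1/2}$ for equal spherical inclusions and $K$ for evenly spaced interfaces. For arbitrary spacing at a fixed curvature scale, its worst-case exponent lies between $3/2-C/\sqrt\Lambda$ and $3/2-c/\sqrt\Lambda$.
2. **The sampling error.** It contributes $(P/N)^{d/(2d-2)}$ up to logarithms. This is $P/N$ in two dimensions and $(P/N)^{3/4}$ in three. The gain comes from bypassing the population loss: the sample can miss a large residual only on a small set, and the solution operator damps residuals supported on small sets.

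We also obtain a bound in a norm that controls $H^s(\Omega)$ for every $s<1/2$, with sampling contribution $(P/N)^{1/2}$ up to logarithms.

Section 2 recalls the problem and the method. Section 3 states the stability, error and complexity estimates. Section 4 gives the examples that establish sharpness, and Section 5 concludes. The proofs are in Appendix A.

## 2. Methodology

This section recalls the setting of [21].

### 2.1. Elliptic Interface Problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be divided by $K\ge1$ disjoint interfaces $\Gamma_1,\dots,\Gamma_K$ into subdomains $\Omega_0,\dots,\Omega_K$. The subdomain $\Omega_0$ borders $\Gamma_0:=\partial\Omega$. Each $\Gamma_k$ has a unit normal $n_k$, which is outward for $k=0$. For $k\ge1$, the jump $[\cdot]$ is the trace from the side that $n_k$ leaves minus the trace from the side it enters. We consider

$$
\begin{aligned}
-\nabla\cdot(\beta\nabla u)&=f&&\text{in each }\Omega_j,\\
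[u]=v_k,\qquad[\beta\nabla u\cdot n_k]&=w_k&&\text{on }\Gamma_k,\ 1\le k\le K,\\
u&=g&&\text{on }\partial\Omega .
\end{aligned}\tag{2.1}
$$

The matrix $\beta$ is symmetric with eigenvalues in $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$. The contrast is $\Lambda=\beta_{\max}/\beta_{\min}$.

### 2.2. Domain-Specific Adaptation Network

**Network Architecture.** The backbone $\mathbf h:\mathbb R^d\to\mathbb R^D$ is a tanh network with $L$ hidden layers of width $D$. On $\Omega_j$, the DSAN $u_\theta$ equals the branch

$$
u_{\theta,j}=W_{\rm o}\big(\mathbf h+W^j_{\rm up}\tanh(W^j_{\rm down}\mathbf h+b^j_{\rm down})+b^j_{\rm up}\big)+b_{\rm o},
$$

where $W^j_{\rm down}\in\mathbb R^{r\times D}$, $W^j_{\rm up}\in\mathbb R^{D\times r}$ and $1\le r\le D$. There are $P_{\rm net}$ shared parameters, and each adapter has $P_{\rm a}=2Dr+D+r$ more.

**Physics-Informed Training Objective.** Let $s$ range over $\{\mathrm{PDE},\mathrm{BC},\mathrm{jump},\mathrm{flux}\}$. For a piecewise $H^2$ function $\tilde u$, the residual $\mathcal R_s(\tilde u)$ is the left side minus the right side of the corresponding equation in (2.1). Define the probability measures

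$$
\pi_{\rm PDE}=\frac1{K+1}\sum_{j=0}^K\mathrm{Unif}(\Omega_j),\qquad
\pi_{\rm BC}=\mathrm{Unif}(\partial\Omega),\qquad
\pi_{\rm jump}=\pi_{\rm flux}=\frac1K\sum_{k=1}^K\mathrm{Unif}(\Gamma_k).
$$

Draw $N_j$ points in $\Omega_j$, $N_b$ points on $\partial\Omega$ and $N_{\Gamma_k}$ points on $\Gamma_k$. Replacing each uniform measure by its empirical measure gives $\hat\pi_s$. For weights $\lambda_s>0$ with sum $\bar\lambda$, the population and training losses are

$$
\mathcal L_{\rm c}(\tilde u)=\sum_s\lambda_s\|\mathcal R_s(\tilde u)\|^2_{L^2(\pi_s)},\qquad
\widehat{\mathcal L}_N(\theta)=\sum_s\lambda_s\|\mathcal R_s(u_\theta)\|^2_{L^2(\hat\pi_s)} .
$$

We call $\hat\theta$ an *$\varepsilon_{\rm opt}$-minimizer* over a parameter set $\Theta$ if $\hat\theta\in\Theta$ and $\widehat{\mathcal L}_N(\hat\theta)\le\inf_\Theta\widehat{\mathcal L}_N+\varepsilon_{\rm opt}$.

## 3. Stability, Error and Complexity Analysis

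We first bound the solution error by the residuals. We then describe what a finite sample reveals about the residuals and combine the two results. The regularity assumption is that of [21].

**Assumption 1.** The domain $\Omega$ is bounded and $C^{1,1}$. The interfaces are disjoint, compact, connected $C^{1,1}$ hypersurfaces without boundary in $\Omega$. On each $\Omega_j$, the coefficient is in $W^{1,\infty}$ with $|\nabla\beta|\le L_\beta$. Moreover $f\in L^2(\Omega)$, $g\in H^{3/2}(\partial\Omega)$, $v_k\in H^{3/2}(\Gamma_k)$ and $w_k\in H^{1/2}(\Gamma_k)$.

Under this assumption (2.1) has a unique piecewise $H^2$ solution; see [22, Chapter 4] and [21, Lemma 3.1]. We use this fact only qualitatively.

The geometry enters through the following numbers.

- $\rho\in(0,1]$ is a lower bound for the reach of each single surface $\Gamma_0,\dots,\Gamma_K$. Thus the two open balls of radius $\rho$ tangent to $\Gamma_k$ at any point do not meet $\Gamma_k$. They may meet the other surfaces.
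- $m$ is an integer such that no ball of radius $\rho$ meets more than $m$ of the surfaces. We put $\ell=\rho/m$.
- $\mu\le m$ is an integer such that no ball of radius $\ell$ meets more than $\mu$ of the surfaces.
- $A=\max_{k\ge1}|\Gamma_k|$ is the largest interface area.

These definitions impose no restriction. Some $\rho>0$ always exists, and $m=\mu=K+1$ is always allowed.

Unless stated otherwise, **the constants $C,c>0$ depend only on $d$, $\Omega$, $\beta_{\min}$, $\beta_{\max}$ and $L_\beta$.** We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$ on $H^1_0(\Omega)$. For a function $e$ extended by zero outside $\Omega$, let

$$
\|e\|_*=\|e\|+\sup_{\xi\ne0}|\xi|^{-1/2}\|e(\cdot+\xi)-e\|_{L^2(\mathbb R^d)} .
$$

This is the norm of the Besov space $B^{1/2}_{2,\infty}$. It controls the Sobolev norms of every order below $1/2$. Order $1/2$ is not available globally, because the error generally jumps across the interfaces.

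Finally, let $q=2(d-1)/(d-2)$ if $d\ge3$, and let $q\in[2,\infty)$ be arbitrary if $d=2$. Its conjugate exponent is $q'$. Constants do not depend on $q$.

### 3.1. Residual Stability Analysis

For $z\in L^2(\Omega)$, define the dual solution and its flux by

$$
\phi\in H^1_0(\Omega),\qquad\sigma=\beta\nabla\phi,\qquad-\nabla\cdot\sigma=z\ \text{ weakly in }\Omega.\tag{3.1}
$$

Let $\Gamma_k^R=\{x\in\Omega:\operatorname{dist}(x,\Gamma_k)<R\}$. Below the length $\ell$, the flux through one surface can be estimated as if the others were absent.

**Lemma 3.1 (Flux through one surface).** Under Assumption 1, there is $c_0=c_0(d)\in(0,1/6)$ such that, for $0<R\le c_0\ell$ and $0\le k\le K$,

$$
R^{-1}\|\sigma\cdot n_k\|^2_{L^2(\Gamma_k)}+q^{-1}\|\sigma\cdot n_k\|^2_{L^q(\Gamma_k)}
\le C\int_{\Gamma_k^{3R}}\big(R^{-2}|\nabla\phi|^2+z^2\big).
$$

To limit the energy in these thin neighborhoods we use Meyers' estimate [24]. The order $\Lambda^{-1/2}$ of the gain in integrability is due to Iwaniec and Sbordone [12]. We include a proof of the form needed here.

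**Lemma 3.2 (Higher integrability).** There is $c_\Omega\in(0,1/24]$, depending only on $d$ and $\Omega$, with the following property. Put $\gamma=c_\Omega\Lambda^{-1/2}$ and $p=2/(1-\gamma)$. Under Assumption 1,

$$
\|\nabla\phi\|_{L^p(\Omega)}^2\le C\|z\|_{-1}\|z\| .
$$

With this $\gamma$, define

$$
\mathsf S^2=\frac{(K+1)\max_j|\Omega_j|}{\lambda_{\rm PDE}}+\frac{\ell^{\gamma-1}}{\lambda_{\rm BC}}+\frac{KA\,\mu^{1-\gamma}}{\ell\,\lambda_{\rm jump}}+\frac{KA}{\ell\,\lambda_{\rm flux}},
\qquad\mathsf T=\frac{K(1+A)}{\ell}.\tag{3.2}
$$

**Theorem 3.3 (Gap-independent stability).** Let Assumption 1 hold, let $u$ solve (2.1), and let $\tilde u$ be piecewise $H^2$. Then

$$
\|\tilde u-u\|_*\le C\,\mathsf S\,\mathcal L_{\rm c}(\tilde u)^{1/2}.\tag{3.3}
$$

Moreover, for any splittings $\mathcal R_s(\tilde u)=\mathcal R_s'+\mathcal R_s''$,

$$
\|\tilde u-u\|\le C\,\mathsf S\Big(\sum_s\lambda_s\|\mathcal R'_s\|^2_{L^2(\pi_s)}\Big)^{1/2}+C\sqrt q\;\mathsf T\max_s\|\mathcal R''_s\|_{L^{q'}(\pi_s)}.\tag{3.4}
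$$

We always have $A\le C/\rho$; see (A.1). For unit weights, the choice $m=\mu=K+1$ therefore gives

$$
\mathsf S\le C\rho^{-1}K^{(3-\gamma)/2},\qquad\mathsf T\le C\rho^{-2}K^2,\tag{3.5}
$$

however close the interfaces are to each other or to $\partial\Omega$.

### 3.2. Generalization and Approximation Error

The sampling assumption is also that of [21].

**Assumption 2.** The collocation points are independent and uniform on their respective subdomains and surfaces. The set $\Theta$ is compact. There is $M\ge1$ such that $|\mathcal R_s(u_\theta)|^2\le M$ everywhere, for all $s$ and all $\theta\in\Theta$.

Define the pooled sample sizes

$$
n_{\rm PDE}=(K+1)\min_jN_j,\qquad n_{\rm BC}=N_b,\qquad n_{\rm jump}=n_{\rm flux}=K\min_kN_{\Gamma_k}.
$$

Let $\mathcal N_s$ be the smallest size of a subset of $\{\mathcal R_s(u_\theta):\theta\in\Theta\}$ that approximates every member of this class uniformly within $\sqrt M/n_s$. For $\delta\in(0,1)$, put

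$$
\mathcal E=\min\Big\{1,\ \max_s\frac{\log(12\,\mathcal N_s/\delta)}{n_s}\Big\}.
$$

Section 3.3 bounds $\mathcal E$ by the number of parameters per sample, up to the depth and logarithms.

The next result splits each residual into a part controlled by the training loss and a part that behaves like a bounded function on a set of measure $\mathcal E$.

**Theorem 3.4 (Uniform splitting of the residuals).** Under Assumption 2, the following holds with probability at least $1-\delta/3$. For every $\theta\in\Theta$ and every $s$, there is a splitting $\mathcal R_s(u_\theta)=\mathcal R'_s+\mathcal R''_s$ such that

$$
\|\mathcal R'_s\|_{L^2(\pi_s)}\le2\|\mathcal R_s(u_\theta)\|_{L^2(\hat\pi_s)},\qquad
\|\mathcal R''_s\|_{L^a(\pi_s)}\le7\sqrt M\,\mathcal E^{1/a}\quad(1\le a\le2).
$$

The case $a=2$ gives the usual fast rate. Estimate (3.4) allows the smaller exponent $a=q'$.

We measure approximation by

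$$
\varepsilon_{\rm res}^2=\min_{\theta\in\Theta}\mathcal L_{\rm c}(u_\theta).
$$

By [21, Lemma 3.6], $\varepsilon_{\rm res}^2\le C_{\rm app}\varepsilon_{\rm app}^2$, so nothing is lost relative to (1.1). Since the $\pi_s$ are probability measures, we also have the gap-independent bound

$$
\varepsilon_{\rm res}^2\le C\bar\lambda\inf_{\theta\in\Theta}\max_j\|u_{\theta,j}-u\|^2_{W^{2,\infty}(\Omega_j)}.
$$

For $0<t\le1$, set

$$
\Psi(t)=t^{d/(2d-2)}\quad(d\ge3),\qquad\Psi(t)=t\sqrt{2+\log(1/t)}\quad(d=2).
$$

**Theorem 3.5 (Total error bound).** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies

$$
\|u_\theta-u\|\le C\,\mathsf S\,\widehat{\mathcal L}_N(\theta)^{1/2}+C\,\mathsf T\sqrt M\,\Psi(\mathcal E),\tag{3.6}
$$

and every $\varepsilon_{\rm opt}$-minimizer $\hat\theta$ satisfies both

$$
\|u_{\hat\theta}-u\|\le C\,\mathsf S\big[\delta^{-1}\varepsilon_{\rm res}^2+\varepsilon_{\rm opt}\big]^{1/2}+C\,\mathsf T\sqrt M\,\Psi(\mathcal E)\tag{3.7}
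$$

and

$$
\|u_{\hat\theta}-u\|_*\le C\,\mathsf S\big[\varepsilon_{\rm res}^2+\varepsilon_{\rm opt}+\bar\lambda M\mathcal E\big]^{1/2}.\tag{3.8}
$$

If $\hat\theta$ is measurable, $\varepsilon_{\rm opt}$ is deterministic, and $\mathcal E$ is evaluated at $\delta=(2\min_sn_s)^{-2}$, then also

$$
\mathbb E\|u_{\hat\theta}-u\|^2\le C\,\mathsf S^2\big(\varepsilon_{\rm res}^2+\varepsilon_{\rm opt}\big)+C\,\mathsf T^2M\,\Psi(\mathcal E)^2.\tag{3.9}
$$

Estimate (3.8) has the form of (1.1), with a stronger norm, an explicit constant and a fast sampling term. Estimate (3.7) reduces the sampling term further, at the price of a factor $\delta^{-1}$ on the approximation term. That factor disappears in (3.9).

The proof uses the architecture only through $\mathcal N_s$. It therefore applies to other compact families of piecewise $C^2$ functions, including the randomized networks of [10] once their hidden weights are drawn. For those networks, (3.9) raises the power of $P/N$ in the mean squared error from $1$ to $d/(d-1)$, up to logarithms.

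### 3.3. Parameter Complexity Analysis

**Proposition 3.6 (Entropy of the residual classes).** Suppose that all parameters in $\Theta$ are bounded in absolute value by $W_{\max}\ge1$. Then

$$
\log\mathcal N_s\le C\,P_s\,L\log(2DW_{\max}n_s),
$$

where $P_{\rm BC}=P_{\rm net}+P_{\rm a}$, and $P_s=P_{\rm net}+(K+1)P_{\rm a}$ for the other three residuals.

Suppose that each subdomain and interface carries $N$ points. Up to the depth and logarithms, their contribution to $\mathcal E$ is then

$$
\frac{P_{\rm a}+P_{\rm net}/K}{N}.
$$

Thus the subdomains share the sampling cost of the backbone, as tasks do in multi-task learning [1].

Now fix the geometry, $\Theta$ and $\delta$, and take $N_b=N$. Up to logarithms, the sampling contributions to the $L^2$ error compare as follows.

| Estimate | $d=2$ | $d=3$ | general $d$ |
|---|---|---|---|
| Bound (1.1) of [21] | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ |
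| Fast rate, as in [10] | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| Theorem 3.5 | $N^{-1}$ | $N^{-3/4}$ | $N^{-d/(2d-2)}$ |

## 4. Examples

### 4.1. Setup

In this section $\Omega$ is the unit ball, all $\lambda_s$ equal $1$, and the data vanish, so that $u=0$. The depth $L$ and the bottleneck $r$ are arbitrary but fixed. Let $\mathfrak C$ be the least constant such that

$$
\|e\|\le\mathfrak C\,\mathcal L_{\rm c}(e)^{1/2}\qquad\text{for all piecewise }H^2\text{ functions }e .
$$

Theorem 3.3 gives $\mathfrak C\le C\mathsf S$. Restricting attention to trained networks does not reduce this constant.

**Proposition 4.1.** Fix the interfaces and the coefficient. Suppose that, for every width, every finite $\Theta$ containing $0$ and every $\varepsilon_{\rm opt}>0$, with probability at least $1/2$ all $\varepsilon_{\rm opt}$-minimizers satisfy

$$
\|u_{\hat\theta}-u\|\le C'\varepsilon_{\rm opt}^{1/2}+o(1)
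$$

as the sample sizes tend to infinity. Then $C'\ge\mathfrak C$.

For such $\Theta$ the approximation errors vanish and $\Delta_N\to0$. Hence $\mathfrak C$ is a lower bound for the leading constant in each of (1.1), (3.7) and (3.8).

### 4.2. Example 1: Equal Spherical Inclusions

Let the interfaces bound $K$ disjoint balls of radius $\rho\ge1/K$, with arbitrary gaps. Suppose that $|\Omega_0|\ge c_1>0$. Then

$$
\mathfrak C\asymp\mathsf S\asymp K^{1/2},
$$

with constants that may also depend on $c_1$.

For the upper bound, take $m=\mu=3^d+1$. Then $\mathsf S^2\le C(K+\rho^{-1}+K\rho^{d-2})\le CK$.

For the lower bound, let $e$ solve (3.1) with $z=1_{\Omega_0}$, so that $\mathcal L_{\rm c}(e)=1/(K+1)$. Fix $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\int_\Omega(1-\psi)\le c_1/2$. Testing with $\psi$ gives $\|\nabla e\|\ge c$. Testing with $e$ then gives $\|e\|\ge c\|\nabla e\|^2\ge c$.

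### 4.3. Example 2: Evenly Spaced Interfaces

Fix $\rho$, and suppose that any two of the surfaces are at least $c_1/K$ apart. Equally spaced concentric spheres with radii in $[1/4,3/4]$ are an instance. Then

$$
\mathfrak C\asymp\mathsf S\asymp K,
$$

with constants that may also depend on $\rho$ and $c_1$.

For the upper bound, take $m=K+1$. Then $\ell\le1/K$, so $\mu$ can be taken bounded, and $\mathsf S\le CK$.

For the lower bound, let $e(x)$ be the number of interfaces that enclose $x$. Its only nonzero residual is a jump of $\pm1$ on each interface, so $\mathcal L_{\rm c}(e)=1$. Each interface encloses a ball of radius $\rho$, so $\int_\Omega e\ge cK$.

### 4.4. Example 3: Clustered Irregular Interfaces

Without a spacing condition, a larger power of $K$ is necessary at high contrast.

**Theorem 4.2 (Growth in the number of interfaces).** There are $\rho_d,C_d>0$, depending only on $d$, with the following property. For every $\Lambda\ge1$ and $K\ge32$, there are $K$ smooth nested interfaces, each of reach at least $\rho_d$, and a coefficient equal to $I$ or $\Lambda I$ on each subdomain, such that

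$$
\mathfrak C\ge c\,K^{3/2-C_d/\sqrt\Lambda},\qquad c=c(d,\Lambda)>0 .
$$

Together with (3.5), this shows that the worst-case exponent differs from $3/2$ by an amount of exact order $\Lambda^{-1/2}$. In particular, $3/2$ is the smallest exponent valid for every contrast.

In the construction, about half of the interfaces form a highly conducting wedge, which focuses the dual flux on a band of width $1/K$. The remaining interfaces all cross that band.

### 4.5. Example 4: An Unsampled Boundary Patch

**Theorem 4.3 (Optimality of the sampling exponent).** Let $\beta=I$, with arbitrary interfaces. Let $H$ be an integer with $1\le H\le N_b/2$, and let $\varepsilon_{\rm opt}>0$ be arbitrarily small. There are a width $D$ and a set $\Theta$ of at most $2^H$ parameter vectors, satisfying Assumption 2 with $M=2$ and having $\varepsilon_{\rm res}=0$, such that the following holds. With probability at least $1/7$, some $\varepsilon_{\rm opt}$-minimizer satisfies

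$$
\|u_{\hat\theta}-u\|\ge c(d)\,(H/N_b)^{d/(2d-2)} .
$$

If all $n_s\ge N_b$ and $\delta=1/10$, this class has $\mathcal E\le CH/N_b$. Therefore $\Psi(\mathcal E)$ in (3.7) has the optimal order for $d\ge3$. For $d=2$ it is optimal up to the square root of a logarithm.

## 5. Conclusions

The total error of a trained DSAN can be bounded independently of the gaps between interfaces. The constant multiplying the approximation and optimization errors grows polynomially in $K$. Formula (3.2) gives its exact order for equal inclusions and for evenly spaced interfaces, and it identifies $3/2$ as the optimal contrast-independent exponent at a fixed curvature scale. The sampling error enters with the exponent $d/(2d-2)$.

Several questions remain. We do not determine the exact worst-case exponent at a given contrast, and we do not claim that the factor $\mathsf T$ is optimal in $K$. The sampling exponent is optimal for bounds based on the size and entropy of the residual classes; uniform smoothness of the residuals may allow faster rates. As in [21], the optimization error is an input to the estimate.

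## Appendix A. Proofs

Symbols introduced within a proof are local to it. We use two standard properties of a compact $C^{1,1}$ hypersurface of reach at least $\rho$ [7].

**(G1)** The normal map $(y,t)\mapsto y+tn(y)$, $|t|<\rho/2$, parametrizes the $\rho/2$-neighborhood of the surface. Its Jacobian lies between two positive dimensional constants.

**(G2)** There is $a_0=a_0(d)\in(0,1/4)$ with the following property. Suppose that the normal line at $y$ makes an angle at most $a_0$ with the $x_d$-axis. Then, in the cylinder $|x'-y'|<a_0\rho$, $|x_d-y_d|<a_0\rho$, the surface is a graph $x_d=h(x')$ over the whole base, with $|\nabla h|\le1/2$ and $|\nabla^2h|\le C(d)/\rho$.

The $\rho/2$-neighborhoods of the surfaces overlap at most $m$ times and lie within distance $1$ of $\Omega$. Hence (G1) gives

$$
A\le C/\rho,\qquad\sum_k|\Gamma_k|\le C/\ell,\qquad|\Gamma_k^R|\le CR|\Gamma_k|\quad(R\le\rho/2).\tag{A.1}
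$$

We also use the Sobolev inequalities

$$
\|v\|_{L^q(\Omega)}\le C\sqrt q\,\|\nabla v\|,\qquad
\|v(\cdot,0)\|_{L^q(\mathbb R^{d-1})}\le C\sqrt q\,\|\nabla v\|_{L^2(\mathbb R^d_+)}.\tag{A.2}
$$

The first holds for $v\in H_0^1(\Omega)$, and the second for $v\in H^1(\mathbb R^d_+)$ vanishing outside the unit ball. For $d=2$, they follow from the embeddings $H^{k/2}(\mathbb R^k)\subset L^q(\mathbb R^k)$, $k=1,2$. These have norm $O(\sqrt q)$ by the Hausdorff–Young and Hölder inequalities.

### A.1. Proof of Lemma 3.1

We estimate the tangential derivatives and the conormal flux, as for flat laminates [4]. The interpolated tangent fields are those of [5, 16]. The main point is that their gradients are square integrable along vertical lines, with a bound that sees only the number of layers.

**Step 1: local geometry.** Fix a point of $\Gamma_k$, and choose coordinates in which it is the origin and its normal is $e_d$. In this step, rescale so that $\rho=1$. Near $0$, the surface $\Gamma_k$ is a graph with $|h(x')|\le C|x'|^2$.

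Suppose that another surface contains a point $y$ with $|y|<\epsilon$, where $\epsilon$ is small. Let $\mathbf t$ be a unit tangent to it at $y$. By (G2), that surface contains a curve $y+t\mathbf t+O(t^2)$, $|t|\le\sqrt\epsilon$. Along the curve,

$$
x_d-h(x')=t\,\mathbf t_d+O(\epsilon).
$$

This quantity never vanishes, because the surfaces are disjoint. Hence $|\mathbf t_d|\le C\sqrt\epsilon$.

Fix $\epsilon=\epsilon(d)\le a_0/8$ so small that (G2) applies at every such $y$ in the present coordinates. In the cylinder $|x'|,|x_d|<a_0/2$, the surfaces that meet $B(0,\epsilon)$ are then ordered graphs $h_1<\dots<h_{m'}$ over the whole base, with $m'\le m$.

Each thickness $\tau_i=h_{i+1}-h_i$ satisfies $0<\tau_i\le1$ and $|\nabla^2\tau_i|\le C$. For $|x'|\le a_0/4$ and $0\le t\le a_0/8$, Taylor's formula gives

$$
0\le\tau_i(x')-t|\nabla\tau_i(x')|+Ct^2.
$$

Take $t=(a_0/8)\sqrt{\tau_i(x')}$ and restore the scale. We obtain

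$$
|\nabla\tau_i|^2\le C\tau_i/\rho\qquad\text{for }|x'|\le a_0\rho/4.\tag{A.3}
$$

Set $c_0=\epsilon/3$, and define

$$
Q=\{|x'|<2R,\ |x_d|<2R\}\subset B(0,3R)\subset B(0,\epsilon\rho),\qquad Q_\Omega=Q\cap\Omega.
$$

If $\partial\Omega$ meets $Q$, it is one of the graphs, and $Q_\Omega$ is the part of $Q$ on one side of it.

**Step 2: tangent fields.** Define a field $b$ with values in $\mathbb R^{d-1}$ by

$$
b=\nabla h_i+\frac{x_d-h_i}{\tau_i}\nabla\tau_i\qquad\text{for }h_i\le x_d\le h_{i+1}.
$$

Set $b=\nabla h_1$ below the first graph and $b=\nabla h_{m'}$ above the last. Then $b$ is Lipschitz on $Q$ and $|b|\le1/2$. In the $i$th layer, $|\nabla b|\le C/\rho+C|\nabla\tau_i|/\tau_i$. Outside the layers, $|\nabla b|\le C/\rho$.

Put $\kappa=R^{-1}+|\nabla b|$. By (A.3) and $R\le\rho/m$, for almost every $x'$,

$$
\int_{-2R}^{2R}\kappa^2\,dx_d\le\frac CR+C\sum_i\frac{|\nabla\tau_i|^2}{\tau_i}\le\frac CR+\frac{Cm}\rho\le\frac CR.\tag{A.4}
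$$

For $1\le\alpha<d$, let $T_\alpha=e_\alpha+b_\alpha e_d$, and let $\nu=(-b,1)$. On every graph, $T_\alpha$ is tangent and $\nu$ is normal. Define $U=(U',U_d)$ by

$$
U_\alpha=T_\alpha\cdot\nabla\phi,\qquad U_d=\nu\cdot\sigma .
$$

We have $\nabla\phi=(U',0)+(\partial_d\phi)\nu$ and $\nu\cdot\beta\nu\ge\beta_{\min}$. Hence $c|\nabla\phi|\le|U|\le C|\nabla\phi|$.

The function $\phi$ is piecewise $H^2$, and neither $\phi$ nor its normal flux jumps. Therefore $U\in H^1(Q_\Omega)$. Also $U'=0$ on $\partial\Omega\cap Q$.

**Step 3: energy estimate.** Fix $T=T_\alpha$, and consider the antisymmetric matrix $\mathsf A_{il}=\sigma_iT_l-T_i\sigma_l$. On an interface with normal $n$, the vector $\mathsf An=-T(\sigma\cdot n)$ has no jump. The distributional row divergence of $\mathsf A$ therefore equals its piecewise divergence:

$$
\operatorname{div}\mathsf A=(T\cdot\nabla)\sigma+(\nabla\cdot T)\sigma-(\sigma\cdot\nabla)T+zT=\beta\nabla U_\alpha+G_\alpha,
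$$

where $|G_\alpha|\le C(\kappa|U|+|z|)$. For $\psi\in C_c^\infty(Q_\Omega)$, antisymmetry gives

$$
\int\operatorname{div}\mathsf A\cdot\nabla\psi=-\int\mathsf A:\nabla^2\psi=0 .
$$

By density, the left side vanishes for all $\psi\in H^1_0(Q_\Omega)$.

Choose $\zeta\in C_c^\infty(Q)$ with $0\le\zeta\le1$, $\zeta=1$ on $B(0,R)$ and $|\nabla\zeta|\le C/R$. Put

$$
Y^2=\int_{Q_\Omega}\big(R^{-2}|\nabla\phi|^2+z^2\big).
$$

The test function $\psi=\zeta^2U_\alpha$ and Young's inequality give

$$
\int\zeta^2|\nabla U'|^2\le C\int\kappa^2\zeta^2|U|^2+CY^2.\tag{A.5}
$$

Inside each subdomain,

$$
|\nabla^2\phi\,T_\alpha|\le|\nabla U_\alpha|+C\kappa|U|,\qquad|\beta:\nabla^2\phi|\le|z|+C|U| .
$$

The $T_\alpha$ form a uniformly well-conditioned basis of $\nu^\perp$. The first inequality thus controls all components of the symmetric matrix $\nabla^2\phi$ except the one along $\nu\otimes\nu$. The second controls that component, because $\nu\cdot\beta\nu\ge\beta_{\min}$. It follows that

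$$
|\nabla U|\le C\big(|\nabla U'|+\kappa|U|+|z|\big).\tag{A.6}
$$

**Step 4: absorption.** Let

$$
X=\|\nabla(\zeta U)\|_{L^2(Q_\Omega)}<\infty,\qquad V=\int\sup_{x_d}|\zeta U|^2\,dx',
$$

where the supremum is over the vertical section of $Q_\Omega$. Estimates (A.4)–(A.6) give $X^2\le C(V/R+Y^2)$.

Each nonempty section is an interval, and $\zeta$ vanishes near at least one of its ends. Hence

$$
V\le2\|U\|_{L^2(Q_\Omega)}X\le CRYX.
$$

Thus $X^2\le C(XY+Y^2)$. We conclude that $X\le CY$ and $V\le CRY^2$.

On $\Gamma_k$ we have $|\sigma\cdot n_k|\le|U_d|$, so

$$
\|\sigma\cdot n_k\|^2_{L^2(\Gamma_k\cap B(0,R))}\le CV\le CRY^2.
$$

At least one side of $\Gamma_k$ in $Q$ lies entirely in $\Omega$. Flatten $\Gamma_k$ and apply (A.2) to $\zeta U_d$ on that side. This gives

$$
\|\sigma\cdot n_k\|^2_{L^q(\Gamma_k\cap B(0,R))}\le CqX^2\le CqY^2.
$$

Finally, sum these estimates over a maximal $R$-separated subset of $\Gamma_k$. The balls of radius $R$ cover $\Gamma_k$, and those of radius $3R$ have bounded overlap. Squared $L^q$ norms are subadditive over a cover because $q\ge2$. ∎

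### A.2. Proof of Lemma 3.2

The argument rests on the stability of the Hodge decomposition, due to Iwaniec and Sbordone [11].

Let $\Pi$ be the orthogonal projection of vector fields onto $\nabla H^1_0(\Omega)$. On a bounded $C^1$ domain, it extends to a bounded projection of $L^a$ onto $\nabla W_0^{1,a}$ for every $1<a<\infty$ [14]. By interpolation, the norms of $\mathrm{Id}-\Pi$ on complex $L^a$, $4/3\le a\le5$, are bounded by some $C_\Pi\ge1$. Set

$$
c_\Omega=\min\{1/d,\ 1/(24C_\Pi)\}.
$$

Then $0<p-2\le3\gamma\le1/8$ and $p\le2d/(d-1)$.

Let $E=\nabla\phi$. It belongs to $L^p$ because it is piecewise $H^1$. Decompose

$$
|E|^{p-2}E=\nabla\psi+J,\qquad\nabla\psi=\Pi(|E|^{p-2}E),\quad\psi\in W^{1,p'}_0(\Omega).
$$

We claim that

$$
\|J\|_{L^{p'}}\le2C_\Pi(p-2)\|E\|_{L^p}^{p-1}.\tag{A.7}
$$

Normalize $\|E\|_{L^p}=1$, and take a field $G$ with $\|G\|_{L^p}=1$. For complex $w$ with $|w|<1/2$, define

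$$
F(w)=\int(\mathrm{Id}-\Pi)(|E|^wE)\cdot|G|^{p-2-w}G .
$$

Hölder's inequality with exponent $p/(1+\operatorname{Re}w)\in[4/3,5]$ gives $|F|\le C_\Pi$. The function $F$ is holomorphic. This is clear for simple functions $E$ and $G$, and follows in general by approximation and Montel's theorem. Since $\Pi E=E$, we have $F(0)=0$. The Schwarz lemma gives $|F(p-2)|\le2C_\Pi(p-2)$, which proves (A.7).

Now let

$$
\mathcal I=\int|E|^{p-2}\beta E\cdot E\ge\beta_{\min}\|E\|_{L^p}^p.
$$

By symmetry, $|\beta E|^2\le\beta_{\max}\,\beta E\cdot E$. Hence $\|\beta E\|_{L^p}^p\le\beta_{\max}^{p-1}\mathcal I$. Also $1/p'=(1+\gamma)/2$ and $\Lambda^{\gamma/2}\le2$. Therefore

$$
\Big|\int\beta E\cdot J\Big|\le2C_\Pi(p-2)\Lambda^{1/p'}\mathcal I\le12C_\Pi\gamma\sqrt\Lambda\;\mathcal I\le\mathcal I/2 .
$$

Let $\phi_0\in H^1_0(\Omega)$ solve $-\Delta\phi_0=z$. By density, $\int\beta E\cdot\nabla\psi=\int\nabla\phi_0\cdot\nabla\psi$. Thus $\mathcal I\le C\|\nabla\phi_0\|_{L^p}\|E\|_{L^p}^{p-1}$, and so $\|E\|_{L^p}\le C\|\nabla\phi_0\|_{L^p}$.

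Apply the embedding $W^{1,1}\subset L^{d/(d-1)}$ to $|\nabla\phi_0|^2$, and use $H^2$ regularity for the Laplacian:

$$
\|\nabla\phi_0\|_{L^p}^2\le C\|\nabla\phi_0\|\,\|\phi_0\|_{H^2}\le C\|z\|_{-1}\|z\|.\qquad∎
$$

### A.3. Proof of Theorem 3.3

Let $e=\tilde u-u$. Green's formula on each subdomain gives

$$
\int_\Omega ze=\int_\Omega\mathcal R_{\rm PDE}\,\phi-\int_{\Gamma_0}\mathcal R_{\rm BC}\,\sigma\cdot n_0+\sum_{k=1}^K\int_{\Gamma_k}\big(\mathcal R_{\rm flux}\,\phi-\mathcal R_{\rm jump}\,\sigma\cdot n_k\big).\tag{A.8}
$$

Assume $z\neq0$, and put $Z=\|z\|_{-1}\|z\|\le C\|z\|^2$. The energy estimate gives $\|\phi\|_{H^1}^2\le C\|z\|_{-1}^2\le CZ$. Extend $\phi$ by zero. By (G1),

$$
\sum_{k\ge1}\|\phi\|^2_{L^2(\Gamma_k)}\le\frac C\rho\sum_{k\ge1}\|\phi\|^2_{H^1(\Gamma_k^{\rho/2})}\le C\ell^{-1}Z.\tag{A.9}
$$

For the fluxes, take

$$
R=\min\{c_0\ell,\ \|z\|_{-1}/\|z\|\},\qquad\chi=\sum_{k\ge1}1_{\Gamma_k^{3R}}.
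$$

Then $\chi\le\mu$, and $\int\chi\le C$ by (A.1). Since $R\|z\|^2\le Z$, Lemma 3.1 gives

$$
\sum_{k\ge1}\|\sigma\cdot n_k\|^2_{L^2(\Gamma_k)}\le\frac CR\int\chi|\nabla\phi|^2+C\mu Z .
$$

If $R<c_0\ell$, the first term on the right is at most $C\mu R^{-1}\|z\|_{-1}^2=C\mu Z$. If $R=c_0\ell$, Hölder's inequality and Lemma 3.2 bound it by

$$
C\ell^{-1}\|\chi\|_{L^{1/\gamma}}\|\nabla\phi\|_{L^p}^2\le C\ell^{-1}\mu^{1-\gamma}Z .
$$

Note that $\mu\le\ell^{-1}\mu^{1-\gamma}$, because $\mu\le m\le\ell^{-1}$. The same argument applies to $\Gamma_0$ with $\chi=1_{\Gamma_0^{3R}}$, for which $\|\chi\|_{L^{1/\gamma}}\le C\ell^\gamma$. We obtain

$$
\sum_{k\ge1}\|\sigma\cdot n_k\|^2_{L^2(\Gamma_k)}\le C\ell^{-1}\mu^{1-\gamma}Z,\qquad
\|\sigma\cdot n_0\|^2_{L^2(\Gamma_0)}\le C\ell^{\gamma-1}Z.\tag{A.10}
$$

Lebesgue measure on $\Omega$ is at most $(K+1)\max_j|\Omega_j|$ times $\pi_{\rm PDE}$. Surface measure on the interfaces is at most $KA$ times $\pi_{\rm jump}$. Hence (A.8)–(A.10) and the Cauchy–Schwarz inequality give

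$$
\Big|\int_\Omega ze\Big|\le C\,\mathsf S\,\mathcal L_{\rm c}(\tilde u)^{1/2}Z^{1/2}.\tag{A.11}
$$

Taking the supremum over $\|z\|=1$ bounds $\|e\|$.

Next let $\|\psi\|_{L^2(\mathbb R^d)}=1$, and let $z$ be the restriction of $\psi(\cdot-\xi)-\psi$ to $\Omega$. Then $\|z\|\le2$, $\|z\|_{-1}\le|\xi|$, and

$$
\int_\Omega ze=\int_{\mathbb R^d}\big(e(\cdot+\xi)-e\big)\psi .
$$

Inserting this in (A.11) proves (3.3).

For (3.4), substitute the splittings in (A.8), with $\|z\|=1$. The terms containing $\mathcal R'_s$ are bounded as in (A.11). For the other terms we use

$$
\|\phi\|_{L^q(\Omega)}+\|\phi\|_{L^q(\Gamma_k)}+\|\sigma\cdot n_k\|_{L^q(\Gamma_k)}\le C\sqrt q\,\ell^{-1}\qquad(0\le k\le K).
$$

The first norm is bounded by (A.2). The second is bounded by applying (A.2) to $\phi$ times cutoffs at scale $c_0\rho$, and summing over a cover of $\Gamma_k$. The third is bounded by Lemma 3.1 with $R=c_0\ell$.

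By the definitions of the measures and Jensen's inequality, every function $F$ satisfies

$$
\|F\|_{L^{q'}(\Omega)}\le CK\|F\|_{L^{q'}(\pi_{\rm PDE})},\qquad
\|F\|_{L^{q'}(\Gamma_0)}\le C\|F\|_{L^{q'}(\pi_{\rm BC})},
$$

$$
\sum_{k\ge1}\|F\|_{L^{q'}(\Gamma_k)}\le K(1+A)\|F\|_{L^{q'}(\pi_{\rm jump})}.
$$

Hölder's inequality now gives (3.4). ∎

### A.4. Proof of Theorem 3.4

We truncate each residual at a quantile and use only the lower tail of its empirical mean, in the spirit of the small-ball method [23].

Let $0\le G\le b$ be a fixed function. Then $\hat\pi_s(G)$ has mean $\pi_s(G)$ and is a sum of independent variables in $[0,b/n_s]$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. By the exponential Markov inequality, each of the bounds

$$
\pi_s(G)\le2\hat\pi_s(G)+\frac{2bt}{n_s},\qquad\hat\pi_s(G)\le2\pi_s(G)+\frac{bt}{n_s}\tag{A.12}
$$

fails with probability at most $e^{-t}$.

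Let $F$ belong to a net realizing $\mathcal N_s$. Define the deterministic quantities

$$
\tau=\inf\{y\ge0:\pi_s(|F|>y)\le4\mathcal E\},\qquad G=\min\{F^2,\tau^2\}.
$$

Then $\pi_s(|F|>\tau)\le4\mathcal E$. If $\tau>0$, then $\mathcal E<1/4$ and $\pi_s(|F|\ge\tau)\ge4\mathcal E$, so $\pi_s(G)\ge4\mathcal E\tau^2$. The first bound in (A.12), with $t=\log(12\mathcal N_s/\delta)$, gives

$$
\pi_s(G)\le2\hat\pi_s(G)+2\tau^2\mathcal E\le2\hat\pi_s(F^2)+\tfrac12\pi_s(G).
$$

Hence $\pi_s(G)\le4\hat\pi_s(F^2)$. This is trivial if $\tau=0$. By a union bound, it holds for all four nets with probability at least $1-\delta/3$.

On this event, let $\mathcal R=\mathcal R_s(u_\theta)$. Choose $F$ in the net with

$$
|\mathcal R-F|\le\eta:=\sqrt M/n_s\le\sqrt M\,\mathcal E.
$$

The function $F_1=F\,1_{\{|F|\le\tau\}}$ satisfies

$$
\|F_1\|_{L^2(\pi_s)}\le2\|F\|_{L^2(\hat\pi_s)}\le2\|\mathcal R\|_{L^2(\hat\pi_s)}+2\eta .
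$$

Thus some scalar multiple $\mathcal R'$ of $F_1$ satisfies $\|\mathcal R'\|_{L^2(\pi_s)}\le2\|\mathcal R\|_{L^2(\hat\pi_s)}$ and $\|F_1-\mathcal R'\|_{L^2(\pi_s)}\le2\eta$. The remainder is

$$
\mathcal R''=(\mathcal R-F)+(F-F_1)+(F_1-\mathcal R').
$$

For $1\le a\le2$, its $L^a(\pi_s)$ norm is at most $3\eta+\sqrt M(4\mathcal E)^{1/a}\le7\sqrt M\,\mathcal E^{1/a}$. ∎

### A.5. Proof of Theorem 3.5

Insert the splitting of Theorem 3.4 into (3.4), with $a=q'$. For $d\ge3$ we have $q\le4$ and $1/q'=d/(2d-2)$. For $d=2$, choose $q=2+\log(1/\mathcal E)$, so that $\sqrt q\,\mathcal E^{1/q'}\le3\Psi(\mathcal E)$. This proves (3.6).

With $a=2$, the same splitting gives

$$
\mathcal L_{\rm c}(u_\theta)\le8\widehat{\mathcal L}_N(\theta)+98\bar\lambda M\mathcal E.\tag{A.13}
$$

Fix a minimizer $\theta^*$ of $\mathcal L_{\rm c}(u_\theta)$ over $\Theta$. Then

$$
\widehat{\mathcal L}_N(\hat\theta)\le\widehat{\mathcal L}_N(\theta^*)+\varepsilon_{\rm opt},\qquad\mathbb E\,\widehat{\mathcal L}_N(\theta^*)=\varepsilon_{\rm res}^2.\tag{A.14}
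$$

By Markov's inequality, $\widehat{\mathcal L}_N(\theta^*)\le3\varepsilon_{\rm res}^2/\delta$ outside an event of probability $\delta/3$. With (3.6), this gives (3.7).

Next apply the second bound in (A.12) to the four squared residuals of $\theta^*$, with $t=\log(12/\delta)$. Outside another event of probability $\delta/3$,

$$
\widehat{\mathcal L}_N(\theta^*)\le2\varepsilon_{\rm res}^2+\bar\lambda M\mathcal E.
$$

This bound is trivial when $\mathcal E=1$. Combining it with (A.13), (A.14) and (3.3) gives (3.8).

Finally, (3.4) with $\mathcal R_s'=0$, and with $q=2$ if $d=2$, shows that $\|u_\theta-u\|\le C\mathsf T\sqrt M$ for every $\theta\in\Theta$. Use this bound on the event where (3.6) fails, and take expectations using (A.14). For the stated $\delta$ we have $\delta\le\mathcal E^2\le\Psi(\mathcal E)^2$. This proves (3.9). ∎

### A.6. Proof of Proposition 3.6

A branch is a composition of at most $L+2$ layer maps and involves at most $CLD^2$ parameters. For $x\in\overline\Omega$ and parameters bounded by $W_{\max}$, the derivatives of each layer up to order three, in its inputs and parameters, are at most $(2DW_{\max})^C$. By the chain rule, the derivatives of the branch up to order three in $(x,\theta)$ are at most $(2DW_{\max})^{CL}$.

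A residual value involves at most two branches and at most two spatial derivatives. It is therefore Lipschitz in $\theta$ for the maximum norm, with constant $G=(2DW_{\max})^{CL}$.

The residual $\mathcal R_s$ depends on $P_s$ coordinates of $\theta$. Divide their range into $\lceil2W_{\max}Gn_s\rceil^{P_s}$ cubes of side at most $1/(Gn_s)$. Choose one element of $\Theta$ over each cube that meets the projection of $\Theta$. Since $M\ge1$, the corresponding residuals form an admissible net. ∎

### A.7. Proof of Proposition 4.1

We first show that DSAN branches can approximate any $\psi_0,\dots,\psi_K\in C^2(\mathbb R^d)$ simultaneously in $C^2(\overline\Omega)$.

Shallow tanh networks are dense in $C^2$ on compact sets [9]. By pooling neurons, we obtain a first layer $\mathbf a(x)\in\mathbb R^D$ and vectors $\mathbf c_j$ such that $\mathbf c_j\cdot\mathbf a$ is as close to $\psi_j$ as desired. For small $\tau>0$, choose the remaining parameters as follows.

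- The second hidden layer, if present, has weight $\tau I$. Later hidden layers have weight $I$.
- The first row of $W^j_{\rm down}$ is $\mathbf c_j^{T}$ if $L\ge2$, and $\tau\mathbf c_j^T$ if $L=1$.
- The $(1,1)$ entry of $W^j_{\rm up}$ is $\tau^{-2}$, and $W_{\rm o}=\tau e_1^T$.
- All other parameters vanish.

As $\tau\to0$, we have in $C^2(\overline\Omega)$

$$
u_{\theta,j}=O(\tau)+\tau^{-1}\tanh\big(\tau\,\mathbf c_j\cdot\mathbf a+O(\tau^3)\big)\longrightarrow\mathbf c_j\cdot\mathbf a .
$$

This proves the approximation claim. In particular, DSANs are dense among piecewise $H^2$ functions.

Now fix a network $u_\theta\ne0$ and $\eta>0$. Take $\Theta=\{0,\theta\}$ and $\varepsilon_{\rm opt}=(1+\eta)\mathcal L_{\rm c}(u_\theta)$. By the law of large numbers, $\theta$ is an $\varepsilon_{\rm opt}$-minimizer with probability tending to one. The hypothesis gives $\|u_\theta\|\le C'\varepsilon_{\rm opt}^{1/2}$. Let $\eta\to0$. Density and the continuity of $\mathcal L_{\rm c}$ in the piecewise $H^2$ norm give $\mathfrak C\le C'$. ∎

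### A.8. Proof of Theorem 4.2

We use smooth nested surfaces to imitate a corner singularity of the kind studied by Kellogg [15]. Concentration of boundary flux under rough coefficients also underlies the examples of [3]. The lower bound comes from Moser's logarithmic estimate [25].

In this proof, $C$ depends only on $d$, while $c>0$ may depend on $d$ and $\Lambda$.

**Step 1: the wedge.** Use the coordinates $t=1-|x|$ and $\omega=x_1/|x|$. Put $n=\lfloor K/4\rfloor\ge8$ and $t_i=1/i$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $0\le\eta<1/2$ and $4\le i<n$, define

$$
h_i^\eta(\omega)=t_{i+1}+(t_i-t_{i+1})\big(\eta+(1-2\eta)\chi(\omega/t_i)\big).
$$

For $\eta>0$, the spheres $t=t_i$, $4\le i\le n$, and the graphs $t=h_i^\eta(\omega)$ are $2n-7\le K/2$ disjoint smooth surfaces. Since $t_i-t_{i+1}\le t_i^2$, they are radial graphs with $C^2$ norm at most $C$ and radii in $[3/4,1]$. Their reach is therefore at least some $\rho_d\in(0,3/4]$.

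Let $\beta^\eta=\Lambda I$ on the layers $t_{i+1}<t<h_i^\eta(\omega)$, and $\beta^\eta=I$ elsewhere. The limiting coefficient $\beta^0$ equals $\Lambda I$ almost everywhere on

$$
\mathcal W=\{|\omega|<t,\ 1/n<t<1/4\}.
$$

Since $t_i/t_{i+1}\le5/4$, it equals $I$ outside

$$
\mathcal W'=\{|\omega|\le3t,\ 1/n\le t\le1/4\}.
$$

Let $\phi^\eta$ solve (3.1) with coefficient $\beta^\eta$ and $z=1_{B(0,1/2)}$. Write $\phi=\phi^0$. By uniqueness, $\phi$ depends only on $(\omega,t)$. It is continuous and positive in $\Omega$, and it satisfies Harnack's inequality in the annulus $1/2<|x|<1$ [8, Chapter 8].

In $B(0,3/4)$ we have $\beta^0=I$. Comparison with the Dirichlet solution on that ball gives $\phi\ge c$ on $|x|=5/8$. Harnack's inequality then gives

$$
\phi\ge c\quad\text{on }\{t=1/4\}.\tag{A.15}
$$

**Step 2: slow decay along the wedge.** Choose a Lipschitz function $\xi(t)\in[0,1]$ that equals $1$ on $[1/n,1/4]$, vanishes outside $(1/(2n),1/2)$, and satisfies $|\xi'|\le C/t$. Put $\zeta=\xi(t)\chi(\omega/(3t))$. Testing the equation with $\zeta^2/\phi$ and using $z\ge0$ gives

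$$
\int\zeta^2\,\beta^0\nabla\log\phi\cdot\nabla\log\phi\le4\int\beta^0\nabla\zeta\cdot\nabla\zeta .
$$

We have $\zeta=1$ on $\mathcal W'$, so $\beta^0=I$ almost everywhere on the set where $\nabla\zeta\ne0$. Moreover $|\nabla\zeta|\le C/t$, and $\zeta$ is supported in $|\omega|\le6t$. The right side is therefore at most $C\int_{1/(2n)}^{1/2}dt/t\le C\log n$. Consequently,

$$
\int_{\mathcal W}|\nabla\log\phi|^2\le C\Lambda^{-1}\log n .
$$

Substitute $\omega=\tau t$, with $|\tau|<1$. After integrating out the remaining angles, the volume element on $\mathcal W$ is comparable to $t\,dt\,d\tau$. Hence, for some $\tau\in(-1,1)$,

$$
\int_{1/n}^{1/4}\Big|\frac d{dt}\log\phi(\tau t,t)\Big|^2\,t\,dt\le C\Lambda^{-1}\log n .
$$

By the Cauchy–Schwarz inequality, $\log\phi$ changes by at most $C_d\Lambda^{-1/2}\log n$ along this curve. Put $\alpha=C_d\Lambda^{-1/2}$. With (A.15), we obtain

$$
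\phi(\tau/n,1/n)\ge c\,n^{-\alpha}.
$$

**Step 3: concentration of the flux.** Let $y\in\partial\Omega$ satisfy $|y_1|\le1/n$, and put $y^*=(1-1/(2n))y$. The point $y^*$ can be joined to a point with coordinates $(\tau/n,1/n)$ by a path of length at most $C/n$ on which $1/(2n)\le t\le1/n$. A Harnack chain of at most $C$ balls gives $\phi(y^*)\ge cn^{-\alpha}$.

The ball $B(y^*,1/(2n))$ lies in the shell $0<t<1/n$ and touches $\partial\Omega$ at $y$. In this shell $\phi$ is positive and harmonic, and it is smooth up to $\partial\Omega$. Harnack's inequality for harmonic functions gives $\phi(x)\ge cn|x-y|\,\phi(y^*)$ on the segment from $y^*$ to $y$. Hence $|\nabla\phi(y)\cdot y|\ge cn^{1-\alpha}$.

These points $y$ form a set of surface measure at least $c/n$. Thus

$$
\int_{\partial\Omega}|\nabla\phi\cdot n_0|^2\ge c\,n^{1-2\alpha}.\tag{A.16}
$$

As $\eta\to0$, we have $\beta^\eta\to\beta^0$ almost everywhere, so

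$$
\|\nabla(\phi^\eta-\phi)\|\le\|(\beta^\eta-\beta^0)\nabla\phi\|\to0.
$$

The difference $\phi^\eta-\phi$ is harmonic in the shell and vanishes on $\partial\Omega$. By boundary regularity, its gradient tends to zero uniformly on $\partial\Omega$. We may therefore fix $\eta>0$ such that $\phi^\eta$ satisfies (A.16) with half the constant. From now on, $\beta=\beta^\eta$ and $\sigma=\beta\nabla\phi^\eta$.

**Step 4: the remaining interfaces.** Add $K-(2n-7)\ge K/2$ distinct spheres centered at $0$ inside the shell. Place them so close to $\partial\Omega$ that

$$
\|\sigma\cdot n_k\|^2_{L^2(\Gamma_k)}\ge cn^{1-2\alpha}
$$

on each of them. The coefficient remains $I$ on both sides of these spheres, as Assumption 1 permits. Let $X$ be the sum of these squared norms, so that $X\ge cK^{2-2\alpha}$.

Let $e$ solve (2.1) with $v_k=-\sigma\cdot n_k$ on the added spheres and with all other data zero. Regard $e$ as an approximation to $u=0$. Identity (A.8) gives $\int ze=X$, and hence $\|e\|\ge cX$. The added spheres have area bounded below, so $\mathcal L_{\rm c}(e)\le CX/K$. Therefore

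$$
\mathfrak C\ge c\,(KX)^{1/2}\ge c\,K^{3/2-\alpha}.\qquad∎
$$

### A.9. Proof of Theorem 4.3

Choose a cap $\partial\Omega\cap B(y,h)$, with $y\in\partial\Omega$, of $\pi_{\rm BC}$-measure $H/N_b$. Then $h\asymp(H/N_b)^{1/(d-1)}$ and $h\le2$. Divide the cap into $H$ concentric bands, each of measure $1/N_b$. Choose smooth functions $0\le b_i\le1$, supported in the $i$th band, with $\pi_{\rm BC}(b_i)\ge1/(2N_b)$.

For $J\subset\{1,\dots,H\}$, let $e_J$ be the harmonic extension of $\sum_{i\in J}b_i$. It is smooth on $\overline\Omega$. Its only nonzero residual is its boundary value, which lies in $[0,1]$.

By Section A.7, there are DSANs $u_{\theta_J}$ of a common width all of whose branches are within $\eta$ of $e_J$ in $C^2(\overline\Omega)$. Take $\theta_\emptyset=0$, and let $\Theta$ consist of all the $\theta_J$. Then $\varepsilon_{\rm res}=0$, and Assumption 2 holds with $M=2$ for small $\eta$.

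Now let $J$ be the random set of bands that contain no collocation point. We have

$$
\mathbb E|J|=H(1-1/N_b)^{N_b}\ge H/4.
$$

Since $|J|\le H$, it follows that $|J|\ge H/8$ with probability at least $1/7$. All residuals of $e_J$ vanish at the collocation points. Hence $\widehat{\mathcal L}_N(\theta_J)\le C\eta^2$, and $\theta_J$ is an $\varepsilon_{\rm opt}$-minimizer when $\eta$ is small.

For $x\in B((1-h/4)y,h/8)$, the Poisson kernel with pole $x$ is at least $ch^{1-d}$ on the cap. If $|J|\ge H/8$, then on this ball

$$
e_J\ge c\,h^{1-d}\,|J|/N_b\ge c.
$$

Thus $\|e_J\|\ge ch^{d/2}$. Choosing $\eta$ small enough in advance, we conclude that

$$
\|u_{\theta_J}\|\ge c\,h^{d/2}\ge c\,(H/N_b)^{d/(2d-2)}.\qquad∎
$$
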